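\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\term}[2]{#1\!:_{#2}\!}
\newcommand{\cs}{\mathcal{CS}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\cut}[1]{\lfloor #1\rfloor}
\newcommand{\FF}[1]{\mathbf{F}_{#1}}
\newcommand{\cc}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\Aut}{\mathfrak{A}}

\title{No Algorithm Separates the Elementary from the Non-Primitive-Recursive Multiagent Justification Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Justification Logic replaces the boxes of epistemic modal logic by terms that stand for justifications. In 2014 Achilleos introduced a family of multiagent justification logics in which agents verify and convert each other's justifications, and he observed that the complexity of satisfiability depends on the pattern of these interactions. This raises the problem of determining the complexity of a logic from its pattern.

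We prove that no algorithm does so for the whole family. From an instance of Post's correspondence problem we construct a logic whose satisfiability problem is in \cc{2EXP} if the instance has no solution, and is not primitive recursive if it has one. We also find the number of consistent agents at which a jump beyond \cc{2EXP} first occurs. Every logic with at most two is in \cc{2EXP}, while for each $k\geq2$ some logic with three is $\FF{\omega^k}$-hard. In particular, the \cc{NEXP} upper bound that has been stated for the family fails. Our upper bounds assume a schematic, axiomatically appropriate constant specification in \cc{P}.
\end{abstract}

\section{Introduction}

Justification Logic makes the reasons for a belief part of the language. In place of the modal formula $\Box\phi$ it has formulas $\term{t}{}\phi$, where the term $t$ records why $\phi$ is believed. Its first system was Artemov's Logic of Proofs \cite{Art01}. Kuznets showed that satisfiability for this logic and several of its relatives is in $\Sigma_2^p$ \cite{Kuz00}, although the corresponding modal logics are \cc{PSPACE}-complete.

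Yavorskaya considered two agents whose justifications interact \cite{Yav08}, and Achilleos extended her systems to a family of logics $(J^n_{D,F,V,C})_\cs$ \cite{Ach14}. There are $n$ agents. Those in $D$ are consistent and those in $F$ are factive. The relations $V$ and $C$ say who can verify and who can convert whose justifications. We call $(n,D,F,V,C)$ the \emph{pattern} of the logic. The family has $\Sigma_2^p$-complete, \cc{PSPACE}-complete and \cc{EXP}-complete members, and a \cc{NEXP}-hard one \cite{Ach14,Ach15}. One would like a rule that reads the complexity off the pattern. Achilleos gives such rules for two agents \cite{Ach14}, and for diamond-free modal logics whose only interaction is conversion \cite{Ach16}.

We show that there is no effective rule for the whole family. Call a constant specification \emph{standard} if it is schematic, axiomatically appropriate with respect to $D$, and in \cc{P}. These are the usual assumptions for upper bounds. The classes $\FF{\omega^k}$ are levels of the fast-growing hierarchy \cite{Sch16}, and a problem that is hard for one of them is not primitive recursive.

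\begin{theorem}\label{thm:main}
Let $k\geq2$. From an instance $I$ of Post's correspondence problem one can compute a pattern such that, for every standard constant specification, satisfiability for the resulting logic is
\begin{enumerate}
\item in \cc{2EXP}, if $I$ has no solution;
\item $\FF{\omega^k}$-hard, if $I$ has a solution.
\end{enumerate}
\end{theorem}

So it is undecidable whether a logic of the family is in \cc{2EXP}, whether it is elementary, and whether it is primitive recursive (Corollary~\ref{cor:main}). We also determine how many consistent agents are needed to leave \cc{2EXP}.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item If $|D|\leq2$ and $\cs$ is standard, then satisfiability for $(J^n_{D,F,V,C})_\cs$ is in \cc{2EXP}.
\item For every $k\geq2$ there is a pattern with $|D|=3$ and $F=\emptyset$ for which satisfiability is $\FF{\omega^k}$-hard, under every constant specification.
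\end{enumerate}
\end{theorem}

It is stated in \cite{Ach14}, and again in \cite{Ach15}, that a satisfiable $\phi$ has a model with at most $2^{|\phi|}$ states, and hence that the whole family is in \cc{NEXP}. For the small model claim, \cite{Ach14} refers to the two-agent case. Theorem~\ref{thm:three} shows that both statements fail in general, and we use neither.

The idea of the proofs is as follows. A pattern determines a context-free grammar whose terminals are the consistent agents. Cycles of verification act as unreliable stacks, and a formula that controls two such stacks can simulate lossy rewriting. For Theorem~\ref{thm:main} we arrange that the stacks work only when every instruction is preceded by a word that encodes a solution of $I$. The difficulty is that the agents who check this word form stacks themselves, and formulas may mention any agent. We therefore need a checker that has an undecidable inclusion problem, but that no formula can use for a long computation.

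Reading inclusion axioms as a grammar goes back to Fari\~nas del Cerro and Penttonen \cite{FP88}, and we treat regular languages by automata in the manner of Demri and de Nivelle \cite{DN05}. Horrocks and Sattler showed that cyclic inclusions of the forms $S\circ R\subseteq R$ and $R\circ S\subseteq R$ make the description logic $\mathcal{SHIQ}$ undecidable \cite{HS04}. Our lower bounds rest on those of Chambart and Schnoebelen \cite{CS08}, as refined by Karandikar and Schmitz \cite{KS13}. Making a property depend on an undecidable question about grammars is the idea of Greibach's theorem \cite{Gre68}. Many properties of finitely axiomatized modal logics are undecidable \cite[Ch.~17]{CZ97}, and so is the decidability of modal logics given by universal first-order frame conditions \cite{Mic26}. Those results have arbitrary axioms or frame conditions to work with, whereas here there are two fixed kinds of interaction.

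Section~\ref{sec:logic} recalls the logics and the $*$-calculus. Section~\ref{sec:tab} gives a tableau criterion for membership in \cc{2EXP} and applies it to two consistent agents. Section~\ref{sec:jumps} proves the lower bound for three, and Section~\ref{sec:hide} proves Theorem~\ref{thm:main}.

\section{Multiagent Justification Logic with Interactions}\label{sec:logic}

The definitions in this section are those of \cite{Ach14}.

\subsection{Syntax}

The agents form the set $[n]=\{1,\dots,n\}$, though in constructions we give them other names. Terms are built from constants and variables by $+$, $\cdot$ and $!$. Formulas are built from propositional variables and $\bot$ by $\rightarrow$ and $\term{t}{i}\phi$. We write $\sub(\phi)$ for the set of subformulas of $\phi$. The \emph{depth} of $\phi$ is the nesting depth of the operators $\term{t}{i}$ in it.

Let $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$. The rule of inference is modus ponens. The axioms are finitely many schemes for classical propositional logic and the following.
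\begin{description}
\item[Application:] $\term{t}{i}(\phi\rightarrow\psi)\rightarrow(\term{t'}{i}\phi\rightarrow\term{[t\cdot t']}{i}\psi)$.
\item[Concatenation:] $\term{t}{i}\phi\rightarrow\term{[t+t']}{i}\phi$ and $\term{t}{i}\phi\rightarrow\term{[t'+t]}{i}\phi$.
\item[Factivity:] $\term{t}{i}\phi\rightarrow\phi$, for $i\in F$.
\item[Consistency:] $\term{t}{i}\bot\rightarrow\bot$, for $i\in D$.
\item[Verification:] $\term{t}{i}\phi\rightarrow\term{!t}{j}\term{t}{i}\phi$, for $iVj$.
\item[Conversion:] $\term{t}{i}\phi\rightarrow\term{t}{j}\phi$, for $iCj$.
\end{description}
When $iVj$ we say that $i$ has a $V$-edge to $j$, and similarly for $C$.

A constant specification $\cs$ is a set of formulas $\term{c}{i}A$, where $c$ is a constant and $A$ an axiom. It is \emph{schematic} if for all $c$ and $i$ the set of such $A$ is a union of axiom schemes. It is \emph{axiomatically appropriate with respect to $D$} if every axiom has a constant for every $i\in D$. The \emph{total} specification contains all formulas $\term{c}{i}A$, and it is standard. Let $cl(\cs)$ be the least superset of $\cs$ that contains $\term{!t}{j}\term{t}{i}\phi$, for all $j$, whenever it contains $\term{t}{i}\phi$. The logic $(J^n_{D,F,V,C})_\cs$ has the members of $cl(\cs)$ as further theorems.

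\subsection{Semantics}

A \emph{frame} is a nonempty set of states with relations $R_i$ such that $R_i$ is reflexive for $i\in F$, $R_i$ is serial for $i\in D$, $R_j\subseteq R_i$ for $iCj$, and $sR_js'R_is''$ implies $sR_is''$ for $iVj$. The \emph{$*$-calculus} of a frame operates on expressions $s\,*_i(t,\phi)$, where $s$ is a state. It has the following rules.
\begin{description}
\item[CS:] $s\,*_i(t,\phi)$, whenever $\term{t}{i}\phi\in cl(\cs)$.
\item[App:] from $s\,*_i(t,\phi\rightarrow\psi)$ and $s\,*_i(t',\phi)$ infer $s\,*_i(t\cdot t',\psi)$.
\item[Sum:] from $s\,*_i(t,\phi)$ infer $s\,*_i(t+t',\phi)$ and $s\,*_i(t'+t,\phi)$.
\item[V:] from $s\,*_i(t,\phi)$ infer $s\,*_j(!t,\term{t}{i}\phi)$, if $iVj$.
\item[C:] from $s\,*_i(t,\phi)$ infer $s\,*_j(t,\phi)$, if $iCj$.
\item[Dis:] from $s\,*_i(t,\phi)$ infer $s'\,*_i(t,\phi)$, if $iVj$ and $sR_js'$.
\end{description}
A \emph{model} consists of a frame, a valuation, and a set $\mathcal A$ of expressions that is closed under these rules. Such a set is the same thing as an admissible evidence function. The formula $\term{t}{i}\phi$ is true at $s$ if $s\,*_i(t,\phi)\in\mathcal A$ and $\phi$ is true at all $R_i$-successors of $s$. The connectives are classical. A formula is \emph{satisfiable} if it is true at a state of a model. All theorems are true at all states, so satisfiable formulas are consistent.

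\subsection{The $*$-calculus}

A derivation may use formulas that do not occur in its premises or its conclusion. Unification lets us limit them, as in \cite{Kuz00,Kru06}.

\begin{lemma}\label{lem:star}
Fix a logic with a schematic $\cs$. From $\phi$ one can compute in exponential time a set of formulas $\Phi\supseteq\sub(\phi)$ with the following property. Take a derivation, in any frame, such that $\term{t}{i}\psi\in\sub(\phi)$ whenever $s\,*_i(t,\psi)$ is a hypothesis or the conclusion. Then the conclusion has a derivation from the same hypotheses in which $\term{t}{i}\psi\in\Phi$ for every expression $s\,*_i(t,\psi)$.
\end{lemma}

\begin{proof}
View the derivation as a tree. Erase the states and the subscripts of $*$, and contract the steps C and Dis, which change neither term nor formula. The remaining nodes correspond to distinct occurrences of subterms of the final term, so there are at most $|\phi|$ of them. Now erase the formulas, but record
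\begin{itemize}
\item the formulas at the root and at the hypotheses;
\item at each step V, the agent $i$ in the new formula $\term{t}{i}\psi$;
\item at each leaf CS, the agents in its formula, and a scheme that its constant justifies and that has its axiom as an instance.
\end{itemize}
Call the result a skeleton. There are $2^{O(|\phi|\log|\phi|)}$ possible skeletons.

Filling a skeleton with formulas, so that the recorded data are respected and each step has the right form, is a unification problem of polynomial size over formula and term metavariables. For each possible skeleton whose problem is solvable, compute the most general unifier. Replace the remaining metavariables by $\bot$ or by a fixed constant. This gives one filling, of at most exponential size. Let $\Phi$ consist of $\sub(\phi)$ and all $\term{t}{i}\psi$ such that $i\in[n]$ and $(t,\psi)$ labels a node in one of these fillings.

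Given a derivation, replace its formulas by the chosen filling of its skeleton, and keep all states and subscripts. The hypotheses and the conclusion do not change, and each step remains correct. The leaves CS remain correct because $\cs$ is schematic.
\qed\end{proof}

\section{Tableaux}\label{sec:tab}

\subsection{The Languages of the Agents}

We use the consistent agents as letters. Let $L_i\subseteq D^*$, for $i\in[n]$, be the least sets such that
\[
a\in L_a\ \ (a\in D),\qquad \varepsilon\in L_i\ \ (i\in F),\qquad L_j\subseteq L_i\ \ (iCj),\qquad L_jL_i\subseteq L_i\ \ (iVj).
\]
Let $T_i=(\bigcup_{iVj}L_j)^*$.

\begin{lemma}\label{lem:lang}
\begin{enumerate}
\item $L_i$ is the union of the sets $T_{i_0}\cdots T_{i_m}u$, where $i=i_0Ci_1\cdots Ci_m$, and either $u=i_m\in D$, or $u=\varepsilon$ and $i_m\in F$.
\item $L_i$ is closed under nonempty suffixes, and $T_i$ is closed under suffixes.
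\item In any frame, if $a_1\cdots a_m\in L_i$ and $s_0R_{a_1}s_1\cdots R_{a_m}s_m$, then $s_0R_is_m$.
\item $D^*$ with $R_i=\{(u,uv)\mid v\in L_i\}$ is a frame, which we call the \emph{tree frame}.
\end{enumerate}
\end{lemma}

\begin{proof}
The unions in 1 are contained in the sets $L_i$ and satisfy the four defining conditions. Items 2 and 3 follow by induction on the definition of $L_i$. For 2, note that a nonempty suffix of $uv\in L_jL_i$ is a nonempty suffix of $v$, or is $u'v$ for a nonempty suffix $u'$ of $u$. For 4, the four defining conditions give the four frame conditions.
\qed\end{proof}

Suppose that $F=\emptyset$. By item 1, a word of $L_i$ splits into words of languages $L_j$, where the agents $j$ are targets of $V$-edges, followed by one last letter. A word of $T_i$ splits in the same way, without the last letter. Splitting the factors in turn gives a \emph{parse}. We call each factor obtained in this way a \emph{phrase} of its agent $j$. Any two phrases are nested or disjoint. If we delete a phrase of $j$, or replace it by another word of $L_j$, the whole word stays in $L_i$ (or $T_i$).

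\subsection{The Tableau Procedure}

For the rest of this section $\cs$ is standard. We first identify letters whose long runs a tableau need not explore.

A set $Q\subseteq D$ is \emph{quiet} if, whenever $pww'p'\in L_i$ with $w,w'\in Q$, we have $p'\neq\varepsilon$ and $pwp'\in L_i$. The empty set is always quiet. Given $Q$, let $S_d$ be the set of words in $D^*$ without $d+1$ consecutive letters of $Q$. Let $e(u)$ be the length of the longest suffix of $u$ in $Q^*$.

Fix $\phi$, let $\Phi$ be as in Lemma~\ref{lem:star}, and let $d=|\phi|$. A \emph{type} is a set $X\subseteq\Phi$ such that
\begin{itemize}
\item $\bot\notin X$, and a formula $\psi\rightarrow\chi$ of $\sub(\phi)$ is in $X$ iff $\psi\notin X$ or $\chi\in X$;
\item $\Phi\cap cl(\cs)\subseteq X$;
\item if the antecedents of an instance of Application, Concatenation, Verification or Conversion are in $X$ and its final consequent is in $\Phi$, then that consequent is in $X$.
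\end{itemize}
A \emph{tableau} for $\phi$ assigns a type $\lambda(u)$ to each $u\in S_d$, so that $\phi\in\lambda(\varepsilon)$ and the following hold whenever $uv\in S_d$.
\begin{description}
\item[(T1)] If $\term{t}{i}\psi\in\lambda(u)\cap\sub(\phi)$ and $v\in L_i$, then $\psi\in\lambda(uv)$.
\item[(T2)] If $\term{t}{i}\psi\in\lambda(u)$, $iVj$ and $v\in L_j$, then $\term{t}{i}\psi\in\lambda(uv)$.
\end{description}

\begin{proposition}\label{prp:tab}
If $Q$ is quiet, then $\phi$ is satisfiable iff it has a tableau.
\end{proposition}

\begin{proof}
Let $\phi$ be satisfiable, hence consistent. For maximal consistent sets, put $\Gamma R_i\Gamma'$ if $\psi\in\Gamma'$ whenever some $\term{t}{i}\psi$ is in $\Gamma$. Factivity, Conversion and Verification give their frame conditions directly. For seriality, let $a\in D$ and suppose that $\term{t_1}{a}\psi_1,\dots,\term{t_m}{a}\psi_m\in\Gamma$, where the $\psi_l$ are jointly inconsistent. Since $\cs$ is appropriate, induction on proofs gives a term $t$ such that $\term{t}{a}(\psi_1\rightarrow\cdots\rightarrow\psi_m\rightarrow\bot)$ is a theorem. Application and Consistency then put $\bot$ in $\Gamma$, which is impossible. So we have a frame.

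Choose $\Gamma_\varepsilon\ni\phi$, and for $u\in D^*$ and $a\in D$ choose an $R_a$-successor $\Gamma_{ua}$ of $\Gamma_u$. By Lemma~\ref{lem:lang}(3) and Verification, $\lambda(u)=\Gamma_u\cap\Phi$ is a tableau.

Conversely, let $\lambda$ be a tableau. For $u\in D^*$, obtain $\cut u\in S_d$ by keeping only the first $d$ letters of each maximal run of letters of $Q$. Then $\cut{uv}=\cut u\,v'$, where $v'$ results from $v$ by deleting letters.

\emph{Claim: if $v\in L_i$, then $v'\in L_i$, or $v$ is a single letter and it is deleted.}
Each deleted letter is in $Q$ and is preceded in $uv$ by a letter of $Q$. Delete these letters from right to left. By quietness we stay in $L_i$ as long as we do not delete the first letter of $v$. By Lemma~\ref{lem:lang}(2) we may delete that letter too, unless nothing remains. If nothing remains, then $v\in Q^+$, and quietness gives $|v|=1$. This proves the claim.

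Take the tree frame, and make a variable true at $u$ iff it is in $\lambda(\cut u)$. Let $\mathcal A$ be the closure under the $*$-calculus of the expressions $u\,*_i(t,\psi)$ with $\term{t}{i}\psi\in\lambda(\cut u)\cap\sub(\phi)$. For $\term{t}{i}\psi\in\sub(\phi)$ we have
\begin{equation}\label{eq:ev}
u\,*_i(t,\psi)\in\mathcal A\quad\text{iff}\quad\term{t}{i}\psi\in\lambda(\cut u).
\end{equation}
To see the direction from left to right, take a derivation within $\Phi$ by Lemma~\ref{lem:star}. By induction, each of its expressions satisfies the right side. For Dis this follows from the claim and (T2), and for the other rules it follows from the definition of a type.

We now show by induction on $\chi\in\sub(\phi)$ that, if $\mathrm{depth}(\chi)+e(u)\leq d$, then $\chi$ is true at $u$ iff $\chi\in\lambda(\cut u)$. Only the case $\chi=\term{t}{i}\psi$ needs an argument. If $\chi\notin\lambda(\cut u)$, then $\chi$ is false by \eqref{eq:ev}. So let $\chi\in\lambda(\cut u)$ and $v\in L_i$. The word $v$ does not end with two letters of $Q$, so $e(uv)\leq e(u)+1$ and $\mathrm{depth}(\psi)+e(uv)\leq d$. In particular, the last letter of $v$, if there is one, is not deleted. The claim gives $v'\in L_i$, and (T1) gives $\psi\in\lambda(\cut{uv})$. So $\psi$ is true at $uv$. With \eqref{eq:ev}, this makes $\chi$ true at $u$. Hence $\phi$ is true at $\varepsilon$.
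\qed\end{proof}

\begin{proposition}\label{prp:upper}
Let $Q$ be quiet. Suppose that from $d$ one can compute, in time $2^{O(d)}$, nondeterministic finite automata $\Aut_i$ such that $\Aut_i$ accepts a word of $S_d$ iff it is in $L_i$. Then satisfiability is in \cc{2EXP}.
\end{proposition}

\begin{proof}
We may assume that the automata have disjoint state sets and no $\varepsilon$-moves. A \emph{position} is a triple $(X,O,e)$. Here $X$ is a type, $0\leq e\leq d$, and $O$ is a set of pairs of an automaton state and a formula of $\Phi$, such that:
\begin{enumerate}
\item if $\term{t}{i}\psi\in X\cap\sub(\phi)$ and $q$ is initial in $\Aut_i$, then $(q,\psi)\in O$;
\item if $\term{t}{i}\psi\in X$, $iVj$, and $q$ is initial in $\Aut_j$, then $(q,\term{t}{i}\psi)\in O$;
\item if $(q,\chi)\in O$ and $q$ is final, then $\chi\in X$.
\end{enumerate}
A letter $a\in D$ is enabled unless $a\in Q$ and $e=d$. A position $(X',O',e')$ is an $a$-successor if $(q',\chi)\in O'$ whenever $(q,\chi)\in O$ and $q\xrightarrow{a}q'$, and if $e'$ is $e+1$ for $a\in Q$ and $0$ otherwise. Repeatedly delete the positions that, for some enabled $a$, have no $a$-successor left. Accept if a position with $\phi\in X$ and $e=0$ survives. There are doubly exponentially many positions, so this takes doubly exponential time.

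Given a tableau, assign to $u\in S_d$ the triple $(\lambda(u),O_u,e(u))$. The set $O_u$ consists of the pairs that 1 and 2 demand at prefixes of $u$, advanced along the rest of $u$ in all possible ways. Factors of $u$ are in $S_d$, so 3 follows from (T1) and (T2). None of these positions is ever deleted. Conversely, if the procedure accepts, start from the accepted position and choose surviving successors along $S_d$. Their first components form a tableau.
\qed\end{proof}

\subsection{Two Consistent Agents}

\begin{proposition}\label{prp:two}
If $|D|\leq2$, then every $L_i$ is regular.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lang}(1) it suffices to show that every $T_i$ is regular. By closure under suffixes and concatenation, $T_i\cap a^*$ is $\{\varepsilon\}$ or $a^*$ for each letter $a$. This settles $|D|\leq1$. Let $a,b$ be the two letters, in either order.

We claim that if $ab^m\in L_j$ and $m\geq1$, then $D^*ab^m\subseteq L_j$ or $a^*b\subseteq L_j$. Note that either alternative gives $D^*ab^m\subseteq L_j^*$. We use induction on the definition of the languages. The case of a $C$-edge is immediate. So let $ab^m=uv$, where $jVj'$, $u\in L_{j'}$ and $v\in L_j$. If $u=\varepsilon$, apply the induction hypothesis to $v$. If $u=a$, then $b\in L_j$ by closure under suffixes, so $a^*b\subseteq L_j$. Otherwise the induction hypothesis gives $D^*u\subseteq L_{j'}^*$, so $D^*uv\subseteq L_j$.

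Now let $ab^m\in T_i$ with $m\geq1$. Then $b\in T_i$, and some prefix $ab^l$ is in some $L_j$ with $iVj$. If $l=0$, then $T_i=D^*$. Otherwise the claim applies. In both cases $D^*ab^mb^*\subseteq T_i$. A word that has both letters has a suffix in $ab^+$ or in $ba^+$. So $T_i$ is the union of $T_i\cap a^*$, of $T_i\cap b^*$, and of at most two sets $D^*ab^mb^*$ and $D^*ba^la^*$.
\qed\end{proof}

Propositions~\ref{prp:upper} and~\ref{prp:two}, with $Q=\emptyset$, prove Theorem~\ref{thm:three}(1).

\section{Complexity Jumps}\label{sec:jumps}

We write $u\sqsubseteq v$ if $u$ results from $v$ by deleting letters, and $\rev(u)$ for the reversal of $u$. Fix $k\geq2$ and an alphabet $\Sigma$ of $k+2$ letters.

An instance of \emph{lossy rewriting} consists of words $y,y'\in\Sigma^*$ and a relation $\varrho\subseteq\Sigma^*\times\Sigma^*$. The relation is given by a finite transducer, each of whose transitions reads one letter or writes one letter. A step leads from $z$ to $z'$ if $\alpha\sqsubseteq z$ and $z'\sqsubseteq\beta$ for some $(\alpha,\beta)\in\varrho$. The question is whether a sequence of steps leads from $y$ to $y'$. This problem is $\FF{\omega^k}$-hard \cite[Prop.~2]{KS13}, under the reductions that are standard for this class.

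We need only the following facts about these classes \cite[Sects.~2 and~5]{Sch16}. The class $\FF{\omega^k}$ is closed under complement. An $\FF{\omega^k}$-hard problem is not in $\FF{\omega^{k-1}}$, and so is not primitive recursive.

\subsection{Two Stacks}

For $\sigma\in\{0,1\}$ and $x\in\Sigma\cup\{\$\}$, take a \emph{push letter} $x_\sigma$ and a \emph{pop letter} $\bar x_\sigma$ of stack $\sigma$. With two further letters $e_0,e_1$, they form an alphabet $\Delta$. If $w$ is a push letter, then $\bar w$ is its pop letter.

A pattern \emph{simulates two stacks} if $F=\emptyset$, $L_a=\{a\}$ for all $a\in D$, and there are agents $g,o_0,o_1$ and a morphism $\mu:\Delta^*\to D^*$ with the following properties.
\begin{description}
\item[(S1)] $\mu(\delta)$ is not a prefix of $\mu(\delta')$ for distinct letters $\delta,\delta'$, and $\mu(z)\in L_g$ for all $z\neq\varepsilon$.
\item[(S2)] Let $u,v\in\Delta^*$, where $u$ has no pop letter and $v$ has no push letter of stack $\sigma$. Let the push letters of stack $\sigma$ in $u$ be $w_1,\dots,w_h$, in this order, and suppose that $w_l\neq w_{l+1}$ for all $l<h$. Then $\mu(uve_\sigma)\in L_{o_\sigma}$ iff $\bar w_h\cdots\bar w_1\sqsubseteq v$.
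\end{description}

\begin{proposition}\label{prp:hard}
If a pattern simulates two stacks, then satisfiability is $\FF{\omega^k}$-hard, under every constant specification.
\end{proposition}

\begin{proof}
Take an instance of lossy rewriting. We may assume that $y\neq y'$. Listing the steps from last to first, we see that the instance is positive iff there are $m\geq1$ and pairs $(\alpha_l,\beta_l)\in\varrho$ such that
\begin{equation}\label{eq:lossy}
y'\sqsubseteq\beta_1,\qquad\alpha_l\sqsubseteq\beta_{l+1}\ \ (l<m),\qquad\alpha_m\sqsubseteq y.
\end{equation}
Define morphisms on $\Sigma^*$ by $\push_\sigma(x)=x_\sigma\$_\sigma$ and $\pop_\sigma(x)=\bar{\$}_\sigma\bar x_\sigma$. In polynomial time, build an automaton $\Aut$, with initial state $q_0$ and no $\varepsilon$-moves, for the words
\[
\push_0(\rev(y'))\,e_1\;(A_1e_0B_1e_1)\cdots(A_me_0B_me_1)\;\pop_0(y)\,e_0\qquad(m\geq1).
\]
Here $A_l$ comes from an accepting run of the transducer on some pair $(\alpha_l,\beta_l)$. We put $\push_1(x)$ for each letter $x$ that it reads and $\pop_0(x)$ for each letter $x$ that it writes. The word $B_l$ comes from any $\xi_l\in\Sigma^*$, by putting $\pop_1(x)\push_0(x)$ for each letter $x$.

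Cut a word $z\in\Delta^*$ after each $e_\sigma$, and call the pieces that end in $e_\sigma$ its \emph{$\sigma$-blocks}. A $\sigma$-block is \emph{good} if its image under $\mu$ is in $L_{o_\sigma}$. The word $z$ is \emph{correct} if all its $0$-blocks and $1$-blocks are good. In the displayed word, each $\sigma$-block first pushes some $\alpha$ on stack $\sigma$ and then pops some $\beta$ from it. By (S2), the block is good iff $\rev(\alpha)\sqsubseteq\beta$. So that word is correct iff
\[
y'\sqsubseteq\beta_1,\qquad\rev(\alpha_l)\sqsubseteq\xi_l\ \ (l\leq m),\qquad\rev(\xi_l)\sqsubseteq\beta_{l+1}\ \ (l<m),\qquad\rev(\xi_m)\sqsubseteq y.
\]
By \eqref{eq:lossy}, the instance is positive iff $\Aut$ accepts a correct word.

Fix a term $t$ and write $\Box_i\psi$ for $\term{t}{i}\psi$. If $\mu(\delta)=a_1\cdots a_r$, write $[\delta]\psi$ for $\Box_{a_1}\cdots\Box_{a_r}\psi$. As propositional variables we use $ok_0$, $ok_1$ and the states of $\Aut$. Let $\theta$ be the conjunction of the formulas
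\begin{align*}
&\neg q &&\text{for final states } q,\\
&q\rightarrow[\delta]q' &&\text{for transitions } q\xrightarrow{\delta}q' \text{ with }\delta\neq e_0,e_1,\\
&q\rightarrow[e_\sigma]\bigl(\Box_{o_\sigma}ok_\sigma\wedge(ok_\sigma\rightarrow q')\bigr) &&\text{for transitions } q\xrightarrow{e_\sigma}q'.
\end{align*}
Let $\phi=q_0\wedge\Box_{o_0}ok_0\wedge\Box_{o_1}ok_1\wedge\theta\wedge\Box_g\theta$. We show that $\phi$ is unsatisfiable iff $\Aut$ accepts a correct word.

Suppose that $q_0,\dots,q_h$ is an accepting run on a correct word $\delta_1\cdots\delta_h$, and that $\phi$ is true at $s_0$. By seriality there are states $s_l$ such that a path labelled $\mu(\delta_l)$ leads from $s_{l-1}$ to $s_l$. By (S1) and Lemma~\ref{lem:lang}(3), $\theta$ is true at every $s_l$. By induction on $l$, the variable $q_l$ is true at $s_l$, and so is $\Box_{o_\sigma}ok_\sigma$ if $\delta_l=e_\sigma$. Indeed, when $\delta_l=e_\sigma$, the formula $\Box_{o_\sigma}ok_\sigma$ is true at the start of the $\sigma$-block that ends there. The block is good, so $ok_\sigma$ is true at $s_l$. Thus $q_h$ is true at $s_h$, which contradicts $\theta$.

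Suppose that $\Aut$ accepts no correct word. Take the tree frame, and let $\mathcal A$ contain all expressions, so that $\Box_i$ is the ordinary box for $R_i$. Make $q$ true exactly at the words $\mu(z)$ such that $z$ is correct and $\Aut$ can reach $q$ on $z$. Make $ok_\sigma$ false exactly at the words $\mu(z)$ such that $z$ ends with a $\sigma$-block that is not good.

Let $z$ be empty or end with $e_\sigma$. We check that $\Box_{o_\sigma}ok_\sigma$ is true at $\mu(z)$. Let $v\in L_{o_\sigma}$; then $v\neq\varepsilon$, since $F=\emptyset$. If $ok_\sigma$ is false at $\mu(z)v$, then by (S1) we have $v=\mu(z')$, where $zz'$ ends with a $\sigma$-block that is not good. That block is a suffix of $z'$, which contradicts Lemma~\ref{lem:lang}(2).

Since $L_a=\{a\}$ for $a\in D$, the formula $[\delta]\psi$ is true at $\mu(z)$ iff $\psi$ is true at $\mu(z\delta)$. If $z$ is correct, then so is $z\delta$, unless $\delta=e_\sigma$ and $ok_\sigma$ is false at $\mu(z\delta)$. Hence $\theta$ is true everywhere, and $\phi$ is true at $\varepsilon$.
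\qed\end{proof}

\subsection{Three Consistent Agents}

We will use the following observation. Let $r$ be a letter, let $m\geq1$, and let $M_{l+1}=M_l^*r$ for $0\leq l<m$. Then
\begin{equation}\label{eq:run}
M_0r^m\ \subseteq\ M_m\ \subseteq\ r^+\cup(M_0\cup\{r\})^*M_0r^mr^*.
\end{equation}
This follows by induction on $m$. For the second inclusion, consider the last factor from $M_{m-1}$ that is not in $r^+$.

\begin{proposition}\label{prp:three}
Some pattern with $D=\{a,b,c\}$, in which no edge leaves $a$, $b$ or $c$, simulates two stacks.
\end{proposition}

\begin{proof}
Identify $\Delta$ with $\{1,\dots,N-1\}$, and put
\[
p_\delta=a^{3\delta}\,c\,a^{3(N-\delta)},\qquad\mu(\delta)=(ba)^\delta c^{\delta+1}\cdot(ba)^Na\cdot p_\delta.
\]
We call the words $\mu(\delta)$ \emph{tokens}. The first factor of a token identifies it when it is pushed, and the third identifies it when it is popped. The middle factor is a barrier.

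\emph{The agents.} The agent $g$ has $V$-edges to $a,b,c$ and a $C$-edge to $a$. So $L_g=D^*a$, and (S1) holds.

An agent with one $V$-edge, to $i$, and one $C$-edge, to $j$, has the language $L_i^*L_j$. With fresh agents of this kind we build an agent $\zeta$ with $L_\zeta=(b^*a)^*a$. In the same way we build, for each $\delta$, an agent $\kappa_\delta$ whose language is $M_\delta$, where $M_0=(b^*a^*)^\delta c$ and $M_{l+1}=M_l^*c$. Using \eqref{eq:run}, we have:
\begin{itemize}
\item $(ba)^Na\in L_\zeta$. A word of $L_\zeta$ has no $c$, and it ends with $aa$ if it has a $b$.
\item $(ba)^\delta c^{\delta+1}\in L_{\kappa_\delta}$. A word of $L_{\kappa_\delta}$ has no factor $(ba)^{\delta+1}$, and it ends with $c^{\delta+1}$ if it has a $b$.
\end{itemize}
Let $\ell=3N+1$, which is the length of every $p_\delta$. For each push letter $w$ take agents $(w,1),\dots,(w,\ell)$. The agent $(w,l)$ has a $C$-edge to the $l$-th letter of $p_{\bar w}$, and for $l>1$ a $V$-edge to $(w,l-1)$. The agent $o_\sigma$ has a $C$-edge to $a$. The \emph{tops} of stack $\sigma$ are $o_\sigma$ and the agents $(w,1)$ for the push letters $w$ of stack $\sigma$. Each of these tops has $V$-edges
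\begin{itemize}
\item to $a$, $c$ and $\zeta$;
\item to $\kappa_\delta$, for each $\delta$ that is not a push letter of stack $\sigma$;
\item to $(w',\ell)$, for each push letter $w'$ of stack $\sigma$.
\end{itemize}
Finally, $(w,1)$ has a $V$-edge to $\kappa_w$. It remains to verify (S2).

\emph{From right to left.} Write $u=u_0w_1u_1\cdots w_hu_h$ and $v=v_h\bar w_h\cdots v_1\bar w_1v_0$. If a top $i$ has an edge to $\kappa_\delta$, then $T_i$ contains $\mu(\delta)$, and also $\mu(\delta)$ with any suffix of $p_\delta$ removed. Moreover, $T_{(w,1)}p_{\bar w}\subseteq L_{(w,\ell)}$. By downward induction on $l$ we get
\[
\mu(w_lu_l\cdots w_hu_h\,v_h\bar w_h\cdots v_l\bar w_l)\in L_{(w_l,\ell)}.
\]
So $\mu(uve_\sigma)\in T_{o_\sigma}a=L_{o_\sigma}$.

\emph{From left to right.} Fix a parse of $\mu(uve_\sigma)\in L_{o_\sigma}$, and call a phrase of $(w,\ell)$ a \emph{$w$-cell}.

First we show that a $w$-cell that has a $b$ ends at the end of a token $\mu(\bar w)$. Put $\gamma=\bar w$. By \eqref{eq:run}, a word of $L_{(w,3\gamma)}$ that has a $b$ ends with $a^{3\gamma}$. We have $L_{(w,3\gamma+1)}=L_{(w,3\gamma)}^*c$, and we apply \eqref{eq:run} again with this language as $M_0$. It follows that the part of the cell after its last $b$ has a factor $a^{3\gamma}$ somewhere before a $c$, and has at least $3(N-\gamma)$ letters $a$ after its last $c$. In a sequence of tokens, the maximal factors without $b$ are $a$, $ac^{\delta+1}$ and $a^{3\delta+2}ca^{3(N-\delta)}$. Our part must be a prefix of a factor of the third kind, with $3\gamma\leq3\delta+2$ and $N-\gamma\leq N-\delta$. So $\delta=\gamma$, and the part is the whole factor.

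Next we show that the first $b$ of a token $\mu(\delta)$ lies in a phrase of $\kappa_\delta$. It must lie in a phrase of $\zeta$ or of some $\kappa_\gamma$. It is not in a phrase of $\zeta$, because a $c$ comes before the next $aa$. A phrase of $\kappa_\gamma$ ends with $c$, so this phrase contains $(ba)^\delta$, and $\delta\leq\gamma$. The phrase cannot contain the barrier $(ba)^N$, so it ends within the run $c^{\delta+1}$. It ends with $c^{\gamma+1}$, so $\gamma\leq\delta$.

Consider now the first $b$ of the token of $w_l$. Among the agents of stack $\sigma$, only $(w_l,1)$ has an edge to $\kappa_{w_l}$. So this $b$ lies in a cell, and the innermost such cell $Z_l$ is a $w_l$-cell. It ends at a token $\mu(\bar w_l)$, which must be in $\mu(v)$. Hence, for $l<h$, the cell $Z_l$ contains the token of $w_{l+1}$, and so it contains $Z_{l+1}$. These two cells end at different tokens, since $w_l\neq w_{l+1}$. Therefore $\bar w_h\cdots\bar w_1\sqsubseteq v$.
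\qed\end{proof}

Propositions~\ref{prp:hard} and~\ref{prp:three} prove Theorem~\ref{thm:three}(2).

\section{Hiding a Jump}\label{sec:hide}

An instance $I$ of Post's correspondence problem consists of an alphabet $Q$ and morphisms $f,f':Q^*\to\{0,1\}^*$ that send letters to nonempty words. A solution is a nonempty word $z$ with $f(z)=f'(z)$. Solvability is undecidable \cite{Pos46}. We give each letter a twin with the same images, so that a solvable instance has a solution in which adjacent letters differ.

\subsection{An Undecidable Inclusion}

Our stacks can only test $\sqsubseteq$. We therefore express equality as the failure of two such tests. Define morphisms into $\{0,1,\#\}^*$ by
\[
H(0)=0\#,\qquad H(1)=1\#,\qquad G(0)=\#1\#1\#0,\qquad G(1)=\#0\#0\#1.
\]
Let $P$ consist of two disjoint copies of $\{0,1,\#\}$. For $m=1,2$, let $H_m$ and $G_m$ be the versions of $H$ and $G$ that use copy $m$. Define morphisms $\pi_0,\pi_1,\pi_2:Q^*\to P^*$ on letters by
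\[
\pi_0(w)=G_1(f'(w))\,G_2(f(w)),\qquad\pi_1(w)=H_1(f(w)),\qquad\pi_2(w)=H_2(f'(w)).
\]

\begin{lemma}\label{lem:post}
A word $z\in Q^*$ is a solution iff $\pi_1(z)\not\sqsubseteq\pi_0(z)$ and $\pi_2(z)\not\sqsubseteq\pi_0(z)$.
\end{lemma}

\begin{proof}
Both sides fail for $z=\varepsilon$. Otherwise, let $y=f(z)$ and $y'=f'(z)$. After projecting to the two copies, the right side says that $H(y)\not\sqsubseteq G(y')$ and $H(y')\not\sqsubseteq G(y)$. By symmetry, assume $|y|\leq|y'|$. Write $y=y_1\cdots y_h$.

Let $y=y'$. The letter $y_l$ occurs in $G(y_l)$ only at the end. By induction on $l$, the leftmost embedding of $H(y)$ sends $y_l$ to the end of $G(y_l)$. No letter is left for the last $\#$, so $H(y)\not\sqsubseteq G(y)$.

Let $y\neq y'$. Split $\#H(y)$ into the $h+1$ pieces $\#y_1,\dots,\#y_h,\#$. Each piece embeds into both $G(0)$ and $G(1)$. This gives $H(y)\sqsubseteq G(y')$ if $|y'|>h$. If $|y'|=h$, choose $l$ with $y_l\neq y'_l$. The piece $\#y_l$ and the next piece embed together into $G(y'_l)$, so again $H(y)\sqsubseteq G(y')$.
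\qed\end{proof}

We now build the \emph{checker}. The members of $Q\cup P$ are consistent agents without outgoing edges. None of the other agents of the checker is in $D$, and $F=\emptyset$.

An agent $\Omega$ has $V$-edges to all of $Q\cup P$ and $C$-edges to all of $P$. For each $w\in Q$, an agent $\hat w$ has a $V$-edge to $\Omega$ and a $C$-edge to $w$. Thus
\[
L_\Omega=(Q\cup P)^*P,\qquad L_{\hat w}=L_\Omega^*\,w.
\]
The stacks of the checker will reach $w$ only through $\hat w$. As a result, they forget their contents whenever a letter of $Q$ follows a letter of $P$.

For $m\in\{0,1,2\}$, $w\in Q$ and $1\leq l\leq|\pi_m(w)|$, there is a \emph{stack agent} $i=(m,w,l)$. Let $\rho(i)$ be the $l$-th letter of $\pi_m(w)$. The agents $(m,w,|\pi_m(w)|)$ are the \emph{$m$-entries}. The edges are as follows.
\begin{itemize}
\item Each stack agent $i$ has a $C$-edge to $\rho(i)$ and $V$-edges to all of $P$.
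\item For $l>1$, the agent $(m,w,l)$ has a $V$-edge to $(m,w,l-1)$.
\item The agent $(m,w,1)$ has $V$-edges to $\hat w$ and to all $m$-entries.
\end{itemize}
An \emph{$m$-root} is a further agent whose $V$-edges go exactly to $P$ and to the $m$-entries. We add roots in the next subsection. All $m$-roots $i$ have the same language $T_i\subseteq(Q\cup P)^*$, which we call $U_m$. Put $B_i=\{w\}$ if $i=(m,w,1)$, and $B_i=\emptyset$ for the other stack agents and for roots.

The \emph{decomposition} of a word over $Q\cup P$ is $puv$, where $v$ is its longest suffix in $P^*$ and $u$ is the longest suffix of the rest in $Q^*$. If $p\neq\varepsilon$, then $u\neq\varepsilon$ and $p\in L_\Omega$. Let $\tilde u$ result from $u$ by collapsing each run of equal letters to one letter.

\begin{lemma}\label{lem:stack}
Let $i$ be a stack agent or a root. A word with decomposition $puv$ is in $T_i$ iff there is a path $i=i_0Vi_1\cdots Vi_h$, where $h\geq0$ and $i_1,\dots,i_h$ are stack agents, such that
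\[
u\in B_{i_0}^*\cdots B_{i_h}^*\qquad\text{and}\qquad\rho(i_h)\cdots\rho(i_1)\sqsubseteq v.
\]
In particular, $puv\in U_m$ iff $\pi_m(\rev(\tilde u))\sqsubseteq v$.
\end{lemma}

\begin{proof}
First, $puv\in T_i$ iff $uv\in T_i$. One direction is closure under suffixes. For the other, let $p\neq\varepsilon$. In a parse of $uv$, the first letter is in $Q$, so it lies in a phrase $y$ of some $\hat w$. We may replace $y$ by $py\in L_\Omega L_{\hat w}\subseteq L_{\hat w}$.

Let $uv\in T_i$. We find a path by induction on $|uv|$. The word is a product of letters of $P$, words of $L_{\hat w}$ with $w\in B_i$, and words of $L_j=T_j\rho(j)$ for stack agents $j$ with $iVj$. Factors of the second kind are single letters, because no letter of $P$ precedes a letter of $Q$ in $uv$. If no factor of the third kind starts in $u$, then $u\in B_i^*$ and we take $h=0$. Otherwise that factor ends in $v$. Then $u=u_0u'$ and $v=v'\rho(j)v_0$, where $u_0\in B_i^*$ and $u'v'\in T_j$, and we apply the induction hypothesis to $u'v'$. Conversely, a path gives such factorizations of $u$ and $v$, so $uv\in T_i$ by induction on $h$.

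Finally, a path from an $m$-root runs through the complete chains of agents for some letters $w_1,\dots,w_r$, and possibly through part of one more chain. The condition on $u$ says that $\tilde u\sqsubseteq w_1\cdots w_r$. The word $\rho(i_h)\cdots\rho(i_1)$ ends with $\pi_m(w_r\cdots w_1)$. So the two conditions imply $\pi_m(\rev(\tilde u))\sqsubseteq v$. For the converse, take the path that consists of exactly the chains for $\tilde u$.
\qed\end{proof}

\begin{proposition}\label{prp:incl}
$U_0\subseteq U_1\cup U_2$ iff $I$ has no solution.
\end{proposition}

\begin{proof}
Let $puv\in U_0\setminus(U_1\cup U_2)$ and $z=\rev(\tilde u)$. By Lemma~\ref{lem:stack}, $\pi_0(z)$ embeds into $v$, while $\pi_1(z)$ and $\pi_2(z)$ do not. So these two words do not embed into $\pi_0(z)$, and $z$ is a solution by Lemma~\ref{lem:post}. Conversely, let $z$ be a solution in which adjacent letters differ. By the same lemmas, $\rev(z)\pi_0(z)\in U_0\setminus(U_1\cup U_2)$.
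\qed\end{proof}

\subsection{The Logic}

Let $\mathcal K$ be the pattern of Proposition~\ref{prp:three}, and call its agents other than $a,b,c$ \emph{outer}. We obtain the pattern $\mathcal J$ from the disjoint union of $\mathcal K$ and the checker in three steps.
\begin{enumerate}
\item For each $\tau\in\{a,b,c\}$, add a $0$-root $\tau'$ with a $C$-edge to $\tau$. Every edge of $\mathcal K$ that went to $\tau$ now goes to $\tau'$ instead.
\item For $m=1,2$, add an $m$-root $\nu_m$ with $C$-edges to $a$, $b$ and $c$.
\item Give every outer agent $V$-edges to $\nu_1$ and $\nu_2$.
\end{enumerate}
This pattern is computable from $I$ and $k$. It has $D=\{a,b,c\}\cup Q\cup P$ and $F=\emptyset$, and
\[
L_{\tau'}=U_0\tau,\qquad L_{\nu_m}=U_m\{a,b,c\}.
\]
The next two propositions prove Theorem~\ref{thm:main}.

\begin{proposition}
If $I$ has a solution, then $\mathcal J$ simulates two stacks, and so satisfiability is $\FF{\omega^k}$-hard.
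\end{proposition}

\begin{proof}
By Proposition~\ref{prp:incl}, there is a word $y\in U_0\setminus(U_1\cup U_2)$. Define a morphism on $\{a,b,c\}^*$ by $\eta(\tau)=y\tau$. We show that, for each outer agent $i$, we have $\eta(z)\in L_i$ in $\mathcal J$ iff $z\in L_i$ in $\mathcal K$.

The direction from right to left holds because $y\tau\in L_{\tau'}$. Conversely, follow a derivation of $\eta(z)\in L_i$ down to the agents $\tau'$ and $\nu_m$. This writes $\eta(z)$ as a product of words from the languages $L_{\tau'}$ and $L_{\nu_m}$. Each such word has exactly one letter from $\{a,b,c\}$, at its end. So the factors are the words $y\tau$. None of them is in $L_{\nu_1}$ or $L_{\nu_2}$, so the edges of step 3 are not used. Replacing each factor $y\tau$ by $\tau$ gives a derivation in $\mathcal K$.

It follows that (S1) and (S2) hold in $\mathcal J$ for the morphism $\eta\circ\mu$. No edge leaves a consistent agent, so the language of each consistent agent consists of that letter alone. Now apply Proposition~\ref{prp:hard}. The word $y$ depends only on the logic, so it is a constant of the reduction.
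\qed\end{proof}

\begin{proposition}
If $I$ has no solution and $\cs$ is standard, then satisfiability for $\mathcal J$ is in \cc{2EXP}.
\end{proposition}

\begin{proof}
We verify the hypotheses of Proposition~\ref{prp:upper} for the alphabet $Q$ of $I$.

\emph{The set $Q$ is quiet.} Parse a word $pww'p'\in L_i$, where $i$ is any agent and $w,w'\in Q$. The only edges into $w'$ are the $V$-edge from $\Omega$ and the $C$-edge from $\hat w'$. If the displayed $w'$ comes from the first, then it is a phrase by itself. If it comes from the second, then it ends a word of $L_\Omega^*w'$. That word is just $w'$, because the preceding letter is not in $P$. It is then not the whole word, and since only $V$-edges enter $\hat w'$, it is again a phrase. In both cases we can delete it, so $pwp'\in L_i$. Also $p'\neq\varepsilon$, since the last letter of a word of $L_i$ lies in no phrase.

\emph{The outer agents collapse.} Let $Y=L_{\nu_1}\cup L_{\nu_2}$. By Proposition~\ref{prp:incl}, $L_{\tau'}\subseteq Y$ for each $\tau$. Edges from outer agents lead only to outer agents and to the agents $\tau'$ and $\nu_m$. So induction on the definition of the languages gives $L_i\subseteq Y^*$ for every outer $i$. With step 3, we get $T_i=Y^*$. By Lemma~\ref{lem:lang}(1), $L_i$ is the union of the sets $Y^*U_0\tau$ such that a $C$-path leads from $i$ to $\tau'$.

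\emph{The automata.} Let $i$ be a stack agent or a root. In the decomposition $puv$ of a word of $S_d$ we have $|u|\leq d$. On a path as in Lemma~\ref{lem:stack}, at most $d$ agents receive a nonempty factor of $u$. If an agent repeats within a stretch of agents that receive empty factors, we can remove the cycle, and both conditions of the lemma still hold. So paths of at most $(n+1)(d+1)$ agents suffice.

For each path of this length or less, and each $u\in B_{i_0}^*\cdots B_{i_h}^*$ with $1\leq|u|\leq d$, form the expression
\[
L_\Omega^*\;u\;P^*\rho(i_h)P^*\cdots P^*\rho(i_1)P^*.
\]
The union of $P^*$ and all these expressions is a regular expression that can be computed in time $2^{O(d)}$, since $n$ is fixed. By Lemma~\ref{lem:stack}, it agrees with $T_i$ on $S_d$.

The languages of the letters, of $\Omega$ and of the agents $\hat w$ are fixed regular languages. Every other $L_j$ is given by a fixed regular expression in the languages $T_i$ just treated. It is $T_j\rho(j)$, or $U_0\tau$, or $U_m\{a,b,c\}$, or a union of sets $Y^*U_0\tau$. Substitute our expressions for the $T_i$. As $S_d$ is closed under factors, the result agrees with $L_j$ on $S_d$. Converting the expressions to nondeterministic automata completes the proof.
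\qed\end{proof}

\begin{corollary}\label{cor:main}
Let $\mathcal C$ be a class of problems with $\cc{2EXP}\subseteq\mathcal C\subseteq\FF{\omega^k}$ for some $k\geq1$. The set of patterns whose logic, with the total constant specification, has its satisfiability problem in $\mathcal C$ is not recursively enumerable. In particular, it is undecidable whether this problem is in \cc{2EXP}, whether it is elementary, and whether it is primitive recursive.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $k+1$. An $\FF{\omega^{k+1}}$-hard problem is not in $\mathcal C$. So the pattern computed from $I$ is in the set iff $I$ has no solution, and the unsolvable instances are not recursively enumerable.
\qed\end{proof}

Our results leave some questions aside. They say nothing about borders below \cc{2EXP}, where effective criteria may exist, and we prove no upper bound for the hard logics. The patterns of Theorem~\ref{thm:main} have more than three consistent agents. Theorem~\ref{thm:three} shows that two cannot suffice for undecidability, and we do not know whether three do.

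\end{document}
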